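\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\T}{{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\sspan}{span}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{corol}[lem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[lem]{Remark}

\title{On the sign of a determinant and the non-existence of a best\\ block-term approximation of real pencils with no real eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Goulart and Comon proved that a regular real $2k \times 2k$ pencil with no real or infinite eigenvalue has no best approximation, in the Frobenius norm, among the real pencils whose two minimal ranks are at most $2k-1$. Their proof uses the Kronecker canonical form to determine the closure of the latter set. In this paper, we prove the same theorem in a few lines from the intermediate value theorem. Given any candidate approximation, we write down a strictly better one, which is a rank-one modification of the target pencil. The same construction gives the value of the infimum, from which we recover the closure and the fact that the pencils in question have positive volume. It also extends the theorem to absolutely nonsingular real $2k \times 2k \times d$ tensors with $d \ge 2$.
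\end{abstract}

\section{Introduction}
\label{sec:intro}

A real $n \times n$ pencil $A + \lambda B$ can be identified with the tensor $A \otimes e_1 + B \otimes e_2$. Changes of basis in the three factors then give an action of $\GL_n(\R) \times \GL_n(\R) \times \GL_2(\R)$ on pencils:
\begin{equation}
\label{action}
 (U,V,T) \cdot (A + \lambda B) = U (t_{11} A + t_{12} B) V^\T + \lambda \, U (t_{21} A + t_{22} B) V^\T .
\end{equation}
Goulart and Comon \cite{GC} called the smallest ranks that the two coefficients can have along an orbit the \emph{minimal ranks} of the pencil. These are at most $r$ and $s$ exactly when the tensor has a block-term decomposition \cite{DL} of the form $M \otimes w + N \otimes z$, with $\rank M \le r$, $\rank N \le s$ and $w,z$ linearly independent. The set of such pencils is denoted by $\cB_{r,s}$.

Let $n = 2k$, with $k$ any positive integer, and let $\cC$ be the set of real $n \times n$ pencils of minimal ranks $(n,n)$. The main theorem of \cite{GC} is the first of the following statements, both of which are found in Section~3.2 of that paper:
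\begin{enumerate}
 \item In the Frobenius norm, no pencil of $\cC$ has a nearest point in $\cB_{n-1,n-1}$.
 \item The set $\cC$ is nonempty and open. The set $\cB_{n-1,n-1}$ is not closed, and its closure is $\cB_{n,n-1}$.
\end{enumerate}
The original proof of the first statement has four stages. Minimal ranks are computed from the Kronecker canonical form. The set $\cC$ is shown to be open by continuity of eigenvalues. The closure of $\cB_{n-1,n-1}$ is found by perturbing Jordan blocks. Lastly, every nearest point in this closure is shown to lie outside $\cB_{n-1,n-1}$.

In this paper, we prove the first statement (Theorem~\ref{theo:main}) without any of these stages. The idea is as follows. After a rotation of the pair of coefficients, any approximation taken from $\cB_{n-1,n-1}$ makes $A$ singular and also changes $B$. The change in $B$ is wasted, because moving $A$ slightly \emph{past} a singular matrix, with $B$ left alone, already gives a pencil of $\cB_{n-1,n-1}$. This argument involves no canonical form, no closure and no auxiliary minimizer. The second statement is obtained afterwards, from a formula for the infimum (Proposition~\ref{prop:dist} and Corollary~\ref{cor:closure}). No result of the cited papers is used in our proofs.

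Apart from \cite{GC}, which contains the only proof for general $k$ that we know of, the closest work concerns $2 \times 2 \times 2$ tensors. De Silva and Lim \cite[Theorem~8.1]{dSL} showed, by classifying orbits, that no real tensor of this size and of rank $3$ has a best rank-$2$ approximation in the Frobenius norm. Other proofs were given by Katz \cite{Katz} and by Brown, Kileel and Kolda \cite{BKK}, and the infimum had been computed for one particular array by ten Berge, Kiers and de Leeuw \cite{tBKL}.

Several of our ingredients are well known. The matrix $A - Axx^\T$ is the classical nearest matrix to $A$ annihilating a unit vector $x$, familiar from the Eckart--Young theorem \cite{EY}. Optimality is disproved by a rank-one correction in \cite[Lemma~8.2]{dSL} and in \cite{GC}, although there it is applied to the approximation and here to the target. Bounding the error from below on a single slice is also a standard device; see \cite[Appendix~A6.3]{YGG} for its use in proving non-attainment for one particular tensor. Our contribution is to combine these with a sign test for membership in $\cB_{n-1,n-1}$.

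\section{Minimal ranks and singular slices}
\label{sec:slices}

From now on, $n = 2k$, all pencils are real and $n \times n$, and $E$ is the identity matrix. Vectors carry the Euclidean norm and matrices the Frobenius norm. As in \cite{GC}, we set $\|A + \lambda B\|^2 \triangleq \|A\|^2 + \|B\|^2$.

\subsection{Definitions and basic facts}

We first recall the definitions of \cite{GC}. A pencil $P = A + \lambda B$ belongs to $\cB_{r,s}$ if its orbit under \eqref{action} contains some $A' + \lambda B'$ with $\rank A' \le r$ and $\rank B' \le s$. Its smaller minimal rank is the minimum of $\rank(tA + uB)$ over all real $(t,u) \neq 0$. The larger one is the minimum over those $(t,u)$ which are not collinear with a fixed minimizer.

Thus $P \in \cC$ means that $tA + uB$ is invertible for every real $(t,u) \neq 0$, that is, $P$ is regular and has no real or infinite eigenvalue.\footnote{Equivalently, the orbit of $P$ contains some $Q + \lambda E$ where $Q$ has no real eigenvalue. In one direction, take $Q = B^{-1}A$. In the other, $tQ + uE$ is invertible for all real $(t,u) \neq 0$, and \eqref{action} preserves this property.} Define the \emph{slices} of $P$ by
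\begin{equation*}
 P_\theta \triangleq A \cos\theta + B \sin\theta ,
\end{equation*}
and call $\theta \in [0,\pi)$ a \emph{singular angle} of $P$ if $\det P_\theta = 0$. In \eqref{action}, the factors $U$ and $V$ do not affect ranks, while the rows of $T$ are any two non-collinear vectors. The definitions therefore read
\begin{equation}
\label{angles}
\begin{aligned}
 P \in \cC & \iff P \text{ has no singular angle}, \\
 P \in \cB_{n,n-1} & \iff P \text{ has at least one singular angle}, \\
 P \in \cB_{n-1,n-1} & \iff P \text{ has at least two singular angles}.
\end{aligned}
\end{equation}
The last condition also says precisely that both minimal ranks are at most $n-1$.

\emph{Rotating $P$ by $\theta$} means replacing it with $P_\theta + \lambda P_{\theta + \pi/2}$. This operation is linear and only shifts the angles of the slices, so it preserves the three sets in \eqref{angles}. It preserves the norm too, since the cross terms cancel in
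\begin{equation}
\label{pyth}
 \|P_\theta\|^2 + \|P_{\theta+\pi/2}\|^2 = \|A\|^2 + \|B\|^2 .
\end{equation}

\subsection{A sign test}

\begin{lem}
\label{lem:sign}
Let $P = A + \lambda B$.
\begin{enumerate}[(i)]
 \item If $P \in \cC$, then $\det A \, \det B > 0$.
 \item If $\det A \, \det B < 0$, then $P \in \cB_{n-1,n-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
In both cases $B$ is invertible, so $f(\lambda) \triangleq \det(A + \lambda B) \det B$ has even degree $n$ and leading coefficient $(\det B)^2 > 0$. In case (i), $f$ has no real root, and hence $f(0) > 0$. In case (ii), $f(0) < 0$, so $f$ has a negative root and a positive root. These give two singular angles.
\end{proof}

\begin{corol}
\label{cor:flip}
Let $P = A + \lambda B \in \cC$. For every unit vector $x$ and every $c > 1$, the pencil
\begin{equation}
\label{better}
 A \, (E - c \, x x^\T) + \lambda B
\end{equation}
belongs to $\cB_{n-1,n-1}$ and lies at distance $c \, \|Ax\|$ from $P$.
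\end{corol}

\begin{proof}
Since $\det(E - c \, xx^\T) = 1 - c < 0$, membership follows from the two parts of Lemma~\ref{lem:sign}. The distance is $\|c \, Axx^\T\| = c \, \|Ax\|$.
\end{proof}

\section{A real pencil of full minimal ranks has no best approximation by two singular blocks}
\label{sec:ill-posed}

\subsection{Improving an arbitrary approximation}

The theorem of Goulart and Comon can now be proved.

\begin{theo}
\label{theo:main}
Let $n = 2k$ and $P \in \cC$. In the Frobenius norm, the infimum
\begin{equation*}
 \inf_{P' \in \cB_{n-1,n-1}} \|P - P'\|
\end{equation*}
is not attained.
\end{theo}

\begin{proof}
Write $P = A + \lambda B$ and take any $P' = A' + \lambda B' \in \cB_{n-1,n-1}$, with singular angles $\alpha \neq \beta$. The residual $R \triangleq P - P'$ is nonzero by \eqref{angles}. Its slices $R_{\alpha+\pi/2}$ and $R_{\beta+\pi/2}$ are taken in non-collinear directions, so they cannot both vanish; say $R_{\alpha+\pi/2} \neq 0$. Rotating $P$ and $P'$ by $\alpha$, we may thus assume that
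\begin{equation*}
 A' \text{ is singular} \qquad \text{and} \qquad B' \neq B .
\end{equation*}
For a unit vector $x$ with $A'x = 0$, we get
\begin{equation}
\label{strict}
 \|Ax\| = \|(A - A')x\| \le \|A - A'\| < \|P - P'\| .
\end{equation}
Choose $c > 1$ with $c \, \|Ax\| < \|P - P'\|$. By Corollary~\ref{cor:flip}, the pencil \eqref{better} belongs to $\cB_{n-1,n-1}$ and is strictly closer to $P$ than $P'$ is.
\end{proof}

\subsection{The infimum, the closure and positive volume}

The rest of the paper consists of complements to Theorem~\ref{theo:main}. Let
\begin{equation*}
 \delta(P) \triangleq \min_{\theta \in [0,\pi], \ \|x\| = 1} \|P_\theta \, x\|
\end{equation*}
be the least singular value of any slice of $P$. The minimum exists by compactness, is unchanged by rotations, and is positive exactly when $P \in \cC$. The next formula is of the same kind as Van Loan's expression for the distance to instability \cite{VL}.

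\begin{prop}
\label{prop:dist}
For $n = 2k$, every real $n \times n$ pencil $P$ satisfies
\begin{equation*}
 \inf_{P' \in \cB_{n-1,n-1}} \|P - P'\| = \delta(P) .
\end{equation*}
\end{prop}

\begin{proof}
If $P' \in \cB_{n-1,n-1}$, then $P'_\theta \, x = 0$ for some angle $\theta$ and unit vector $x$. By \eqref{pyth}, it follows that $\delta(P) \le \|(P - P')_\theta \, x\| \le \|P - P'\|$.

For the reverse inequality, rotate $P = A + \lambda B$ so that $\delta(P) = \|Ax\|$ for a unit vector $x$. If $\delta(P) > 0$, let $c \to 1$ in Corollary~\ref{cor:flip}. If $\delta(P) = 0$, write $A = UDV^\T$ with $U,V$ invertible and $D$ diagonal and singular. Take an invertible $B'$ arbitrarily close to $B$. Form $A'$ by replacing each zero on the diagonal of $D$ with $\pm\epsilon$, choosing the signs so that $\det A' \det B' < 0$. Then $A' + \lambda B' \in \cB_{n-1,n-1}$ by Lemma~\ref{lem:sign}(ii), and $\epsilon > 0$ can be arbitrarily small.
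\end{proof}

\begin{corol}
\label{cor:closure}
For $n = 2k$, the set $\cC$ is nonempty and open, and so has positive volume. The set $\cB_{n-1,n-1}$ is not closed, and its closure is $\cB_{n,n-1}$.
\end{corol}

\begin{proof}
By Proposition~\ref{prop:dist}, the closure is the zero set of $\delta$, which is $\cB_{n,n-1}$ by \eqref{angles}. Its complement $\cC$ is therefore open. If $J$ is the direct sum of $k$ copies of $\left(\begin{smallmatrix} 0 & -1 \\ 1 & 0 \end{smallmatrix}\right)$, then all slices of $J + \lambda E$ are orthogonal matrices, so $J + \lambda E \in \cC$. By Theorem~\ref{theo:main}, this pencil has no nearest point in the nonempty set $\cB_{n-1,n-1}$, which consequently is not closed.
\end{proof}

\begin{rem}
Although all norms give the same topology, Theorem~\ref{theo:main} does not hold for all of them, so the Frobenius norm fixed in \cite{GC} is part of the statement. Consider $\nu(P) \triangleq \max_{\theta, \|x\|=1} \|P_\theta \, x\|$ and $P = J + \lambda E$. Whenever $P'_\theta \, x = 0$ for a unit vector $x$, we have $\nu(P - P') \ge \|P_\theta \, x\| = 1 = \nu(P)$. Hence the zero pencil is a best approximation of $P$ in $\cB_{n-1,n-1}$ for the norm $\nu$.
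\end{rem}

\begin{rem}
The case $n = 2$ also yields the theorem of De Silva and Lim quoted in Section~\ref{sec:intro}. Let $P$ have tensor rank $3$. All elements of $\cB_{1,1}$ have tensor rank at most $2$, so by Proposition~\ref{prop:dist} it suffices to check that $\|P - P'\| > \delta(P)$ for every $P' = M \otimes w + N \otimes z$ with $\rank M, \rank N \le 1$. This is clear if $\delta(P) = 0$, so let $P \in \cC$. If $w,z$ are independent, then $P' \in \cB_{1,1}$ and Theorem~\ref{theo:main} applies. Otherwise some slice $P'_\theta$ is zero, and $\|P - P'\| \ge \|P_\theta\| \ge \sqrt{2} \, \delta(P)$.
\end{rem}

\subsection{Extension to matrix polynomials}

For a real $n \times n$ matrix polynomial $P = \sum_{j=1}^d \lambda^{j-1} A_j$, or equivalently an $n \times n \times d$ tensor, put $\|P\|^2 \triangleq \sum_j \|A_j\|^2$ and $P_w \triangleq \sum_j w_j A_j$ for $w \in \R^d$. The set $\cB_{n-1,\ldots,n-1}$ of \cite[Section~2.5]{GC} consists of those $P$ for which the vectors $w$ with $\det P_w = 0$ span $\R^d$. At the other extreme, $P$ is called \emph{absolutely nonsingular} if $\det P_w \neq 0$ for all $w \neq 0$. Such tensors, which exist only for certain pairs $(n,d)$, were studied by Sumi, Sakata and Miyazaki \cite{SSM}, who showed that they form an open set. For $d = 2$, this set is $\cC$.

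\begin{prop}
Let $n = 2k$ and $d \ge 2$. An absolutely nonsingular real $n \times n \times d$ tensor $P$ has no best approximation in $\cB_{n-1,\ldots,n-1}$ in the Frobenius norm.
\end{prop}

\begin{proof}
Take $P' \in \cB_{n-1,\ldots,n-1}$, with coefficients $A'_j$, and non-collinear unit vectors $v,w$ such that $P'_v$ and $P'_w$ are singular. The nonzero linear map $z \mapsto (P - P')_z$ cannot vanish on both $v^\perp$ and $w^\perp$, because these hyperplanes span $\R^d$. After an orthogonal change of basis in $\R^d$, we may thus assume that $A'_1$ is singular and that $A'_j \neq A_j$ for some $j \ge 2$. As in \eqref{strict}, there are a unit vector $x$ and $c > 1$ with $c \, \|A_1 x\| < \|P - P'\|$.

Replacing $A_1$ with $A_1(E - c \, xx^\T)$ in $P$ now gives a tensor $P''$ with $\|P - P''\| < \|P - P'\|$. For each $j \ge 2$, Corollary~\ref{cor:flip} applied to $A_1 + \lambda A_j \in \cC$ provides two non-collinear vectors $z \in \sspan\{e_1,e_j\}$ with $\det P''_z = 0$. Together these vectors span $\R^d$, so $P'' \in \cB_{n-1,\ldots,n-1}$.
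\end{proof}

\section{Conclusion}

The ill-posedness discovered by Goulart and Comon for real $2k \times 2k$ pencils has an elementary cause. Starting from a pencil of $\cC$, a single rank-one change reverses the sign of a determinant and thereby creates two singular angles at once. Its Frobenius norm can be brought arbitrarily close to the least cost $\delta(P)$ of creating one singular angle, whereas creating two always costs strictly more than $\delta(P)$. The argument relies on the determinant detecting a rank drop of one, and we have not addressed approximation in $\cB_{r,s}$ with smaller ranks.

\begin{thebibliography}{10}

\bibitem{BKK}
G.~H. Brown, J.~Kileel and T.~G. Kolda.
\newblock The fascinating world of $2 \times 2 \times 2$ tensors: its geometry and optimization challenges.
\newblock arXiv:2504.03937, 2025.

\bibitem{DL}
L.~De~Lathauwer.
\newblock Decompositions of a higher-order tensor in block terms---Part II: Definitions and uniqueness.
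\newblock {\em SIAM J. Matrix Anal. Appl.}, 30:1033--1066, 2008.

\bibitem{dSL}
V.~de~Silva and L.-H. Lim.
\newblock Tensor rank and the ill-posedness of the best low-rank approximation problem.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 30:1084--1127, 2008.

\bibitem{EY}
C.~Eckart and G.~Young.
\newblock The approximation of one matrix by another of lower rank.
\newblock {\em Psychometrika}, 1:211--218, 1936.

\bibitem{GC}
J.~H. de~M. Goulart and P.~Comon.
\newblock On the minimal ranks of matrix pencils and the existence of a best approximate block-term tensor decomposition.
\newblock arXiv:1712.05742, 2017.

\bibitem{Katz}
D.~W. Katz.
\newblock Rank two approximations of $2 \times 2 \times 2$ tensors over $\R$.
\newblock arXiv:2203.07509, 2022.

\bibitem{SSM}
T.~Sumi, T.~Sakata and M.~Miyazaki.
\newblock Typical ranks for $m \times n \times (m-1)n$ tensors with $m \le n$.
\newblock {\em Linear Algebra Appl.}, 438:953--958, 2013.

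\bibitem{tBKL}
J.~M.~F. ten Berge, H.~A.~L. Kiers and J.~de~Leeuw.
\newblock Explicit Candecomp/Parafac solutions for a contrived $2 \times 2 \times 2$ array of rank three.
\newblock {\em Psychometrika}, 53:579--584, 1988.

\bibitem{VL}
C.~Van~Loan.
\newblock How near is a stable matrix to an unstable matrix?
\newblock {\em Contemp. Math.}, 47:465--478, 1985.

\bibitem{YGG}
D.~Yarotsky, E.~Golikov and Y.~Gusev.
\newblock Vanishing initialization turns diagonal tensor gradient flow into greedy matching.
\newblock arXiv:2611.29484, 2026.

\end{thebibliography}

\end{document}
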